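# Recurrence of the Coupling Graph Decides Whether Natural Policy Gradient Scales in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked Markov potential game, each step of independent natural policy gradient can be computed from local information. We ask whether the number of steps that a given agent needs can also be independent of the size of the network. The answer is determined by the random walk on the coupling graph. Under a growth condition on neighborhoods, the worst-case squared natural gradient of an agent, averaged over $T$ steps, is of the order of the reciprocal of the walk's Green function at that agent. For large networks this gives $T^{-1/2}$ on a ring, $1/\log T$ on a planar grid, and no decay in three dimensions. On recurrent graphs, entropy regularization turns this into a vanishing, size-independent bound on the first-order Nash gap. On every transient graph of bounded degree, we construct an exact potential game in which the policies cycle forever and the Nash gap stays bounded away from zero, with or without a small entropy term.

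## 1 Introduction

A designer who coordinates many dynamic systems through a game needs the agents to settle on their policies in a reasonable time. Markov potential games (MPGs) are attractive for this purpose, since one bounded function records the improvements of all agents [2]. Independent natural policy gradient converges in such games under standard conditions [3]. Finite-time rates are known without regularization [4] and, for static games, with entropy regularization [5]. These rates depend on the number of agents or on the range of the potential, which in a network grows with the number of agents.

When rewards and dynamics are coupled through a sparse graph, the influence of remote agents on a Q-function decays exponentially [6]. Shibl and Gupta [1] use this to run natural policy gradient with $\kappa$-hop information, and argue for convergence from the monotonicity and boundedness of the potential. Zhou et al. [7] obtain size-independent bounds for a localized actor-critic method, up to an additive localization error. Zhang et al. [8] obtain global convergence in cooperative networks when the entropy term is strong enough to dominate the interactions.

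However, monotonicity of the potential limits only the total movement of all agents. It leaves open whether improvements made far away can keep one particular agent moving for a time that grows with the network. An analogous issue is known for dissipative equations on unbounded domains. Gallay and Slijepčević [9, 10] bound the energy entering a fixed region by $O(\sqrt T)$ on $\mathbb R$ and $O(T/\log T)$ on $\mathbb R^2$, and give time-periodic solutions of reaction-diffusion equations in higher dimensions. Slijepčević [11] extends the bounds to lattices, and the stochastic Ising model has a related theory in dimensions one and two [12].

In this paper, we answer the question for the algorithm of [1], graph by graph and agent by agent. Our upper bounds adapt the energy flux idea of [9–11] to general graphs and to potentials that need not be sums of local terms. The main contribution is the converse. We build a game with finite action sets in which natural policy gradient simulates an electrical circuit on the coupling graph, with currents represented by rotating policies. This gives a matching lower bound on every bounded-degree graph, and exactly periodic learning on every transient one.

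Section 2 describes the model. Section 3 states and proves the results, Section 4 evaluates them on standard networks, and Section 5 lists what remains open.

## 2 Model

### 2.1 Markov Potential Game

The agents form a connected graph $\mathcal G=(\mathcal N,\mathcal E)$ with at least two vertices and degrees at most $\Delta$. The graph may be finite or countably infinite. Let $\mathcal N_i^r$ be the ball of radius $r$ around $i$, let $\mathcal N_i=\mathcal N_i^1$, and let $D(r)=\sup_i|\mathcal N_i^r|$. As in [1]:

- Agent $i$ has a finite state set $\mathcal S_i$, a finite action set $\mathcal A_i$, and a reward $r_i(s_{\mathcal N_i},a_{\mathcal N_i})\in[0,1]$.
- The next local states are drawn independently from kernels $P_i(\cdot\mid s_{\mathcal N_i},a_{\mathcal N_i})$.
- The discount factor is $\gamma\in(0,1)$, and the initial state has distribution $\mu$.
- For a fixed $\kappa\ge0$, agent $i$ observes $z_i=s_{\mathcal N_i^\kappa}$ and uses a stationary policy $\pi_i(a_i\mid z_i)$.

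The normalized return and the local visitation distribution are

$$J_i(\pi)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E\,r_i(s^k,a^k),\qquad d_i^\pi(z)=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(z_i^k=z).$$

**Definition 1.** The game is an *MPG* if, for every finite $F\subseteq\mathcal N$ and all fixed policies outside $F$, there is a function $\Phi$ with

$$\Phi(\pi_i,\pi_{-i})-\Phi(\pi_i',\pi_{-i})=J_i(\pi_i,\pi_{-i})-J_i(\pi_i',\pi_{-i})\qquad(i\in F).$$

It has *exploration constant* $M$ if there are sets $Z_i$ such that, for every $\pi$, we have $d_i^\pi\ge1/M$ on $Z_i$ and $d_i^\pi=0$ off $Z_i$.

Every MPG in the sense of [1] has the first property. The second is the local form of [4, Assumption 1], and it implies $|Z_i|\le M$. We take all policies to be uniform off $Z_i$.

For the upper bounds we need neighborhoods to grow slowly relative to the discount. With $\ell_k=1+k(\kappa+1)$, put

$$\Lambda=\sum_{k\ge0}\gamma^k(k+1)^2\,\ell_k\,D(\ell_k)^2\ \ge\ \frac1{1-\gamma}.$$

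This is finite for every $\gamma$ on graphs of subexponential growth, and on every bounded-degree graph when $\gamma<\Delta^{-2(\kappa+1)}$.

### 2.2 Independent Natural Policy Gradient Algorithm

Let $Q_i^\pi(z,a)\in[0,\frac1{1-\gamma}]$ be the Q-function of agent $i$ for its action $a$, averaged over the other actions under $\pi$ and over the discounted state distribution conditioned on $z_i=z$. This choice of truncation weights makes the local gradient exact. Indeed, for a direction $h$ with $\sum_ah(a\mid z)=0$, the policy gradient theorem gives

$$\partial_iJ_i(\pi)[h]=\sum_{z\in Z_i}d_i^\pi(z)\sum_ah(a\mid z)\,Q_i^\pi(z,a).\tag{1}$$

The advantage is $A_i^\pi(z,a)=Q_i^\pi(z,a)-\sum_{a'}\pi_i(a'\mid z)Q_i^\pi(z,a')$. Policies are soft-max, $\pi_i(a\mid z)\propto\exp\theta_{i,z,a}$, and all agents update simultaneously:

$$\theta^{t+1}_{i,z,a}=\theta^t_{i,z,a}+\eta\Big(A_i^{\pi^t}(z,a)-\frac{\tau}{d_i^{\pi^t}(z)}\log\pi_i^t(a\mid z)\Big).\tag{2}$$

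Here $\eta\in(0,1]$ and $\tau\in[0,1]$. For $\tau=0$ this is the $\kappa$-hop algorithm of [1], with the advantage averaged as in [4] and a factor $1-\gamma$ absorbed into $\eta$. For $\tau>0$ it is natural gradient ascent on $J_i+\tau H_i$, where $H_i=\sum_{z\in Z_i}H(\pi_i(\cdot\mid z))$ is an entropy with fixed state weights, as in [8].

We measure the progress of agent $i$ by

$$R_i(\pi)=\sum_zd_i^\pi(z)\sum_a\pi_i(a\mid z)A_i^\pi(z,a)^2,\qquad \operatorname{Gap}_i(\pi)=\sum_zd_i^\pi(z)\max_aA_i^\pi(z,a).$$

The *residual* $R_i$ is the squared Fisher norm of the natural gradient. The quantity $\operatorname{Gap}_i$ is the *first-order Nash gap*. It equals $\max_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi)$ whenever $J_i$ is affine in $\pi_i$. This covers static games, games with uncontrolled transitions, and all games constructed below. In general, partial observation can prevent first-order conditions from implying equilibrium [8, Example 3].

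### 2.3 Problem Considered

Fix an agent $o$. We wish to know how fast the time averages of $R_o$ and $\operatorname{Gap}_o$ must decay, uniformly over the MPGs on $\mathcal G$. The answer involves the following quantity.

**Definition 2.** Let $\mathsf E(g)=\sum_{uv\in\mathcal E}(g_u-g_v)^2$. For $\lambda\ge0$, the *capacity* of $o$ is

$$\operatorname{Cap}_\lambda(o)=\inf\big\{\mathsf E(g)+\lambda\|g\|_2^2:\ g\text{ finitely supported},\ g_o=1\big\}.$$

Consider the random walk that crosses each edge at rate one, with transition probabilities $p_t$ and hitting time $T_o$ of $o$. We use three standard facts [13, Chapters 2 and 3].

- **(F1)** For $\lambda>0$, $1/\operatorname{Cap}_\lambda(o)=\int_0^\infty e^{-\lambda t}p_t(o,o)\,dt$. As $\lambda\downarrow0$, the capacity decreases to $\operatorname{Cap}_0(o)$, which is zero exactly when $\mathcal G$ is recurrent.

- **(F2)** Suppose that $\lambda>0$, or that $\lambda=0$ and $\mathcal G$ is transient. Then $g_v=\mathbb E_v[e^{-\lambda T_o};T_o<\infty]\in(0,1]$ satisfies $\mathsf E(g)+\lambda\|g\|_2^2=\operatorname{Cap}_\lambda(o)$, with the second term absent if $\lambda=0$, and
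$$\sum_{u\sim v}(g_u-g_v)=\lambda g_v\quad(v\ne o),\qquad I:=\sum_{u\sim o}(1-g_u)=\operatorname{Cap}_\lambda(o)-\lambda.$$

- **(F3)** In the transient case with $\lambda=0$, there is a random infinite path from $o$, along which $g$ strictly decreases, that uses each edge $uv$ with probability $|g_u-g_v|/I$.

## 3 Convergence Analysis

Throughout, $T$ is an integer with $\eta T\ge1$, and $\lambda=1/(\eta T)$. Write $\operatorname{osc}$ for the maximum minus the minimum over actions. The upper bounds assume

$$\Lambda<\infty,\qquad\eta\le\frac1{8M\Lambda},\qquad\tau M\operatorname{osc}\theta^0_{i,z,\cdot}\le1\ \text{ for all }i,z.\tag{3}$$

The last condition holds automatically if $\tau=0$ or $\theta^0=0$. The lower bounds need no growth condition. They use games with exploration constant $M_0=\max\{1/(1-\gamma),\,4^{D(\kappa)}/\gamma\}$, and $c>0$ denotes a constant depending only on $\Delta$ and $\gamma$.

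Our first result determines the worst-case rate of the unregularized algorithm.

**Theorem 1.** *Let $\tau=0$.*

*(a) Under (3), every MPG on $\mathcal G$ satisfies*

$$\frac1T\sum_{t<T}R_o(\pi^t)\le256\,M\Lambda^2\operatorname{Cap}_\lambda(o).$$

*(b) For every $\mathcal G$, $o$, $\eta$ and $T$, there is an MPG on $\mathcal G$ in which the iterates from $\theta^0=0$ satisfy*

$$R_o(\pi^t)\ge c\operatorname{Cap}_\lambda(o)\qquad\text{for all }t\le T.$$

Our second result concerns the Nash gap.

**Theorem 2.**

*(a) Let $\tau>0$. Under (3), every MPG on $\mathcal G$ satisfies*

$$\frac1T\sum_{t<T}\operatorname{Gap}_o(\pi^t)\le\tau M\log|\mathcal A_o|+\frac{50M\Lambda^2}{\tau}\sqrt{\operatorname{Cap}_\lambda(o)}.$$

*(b) Let $\mathcal G$ be transient. There is $\tau_0>0$ with the following property. For every $\eta$ and every $\tau\in[0,\tau_0]$, there are an MPG on $\mathcal G$ and uniformly bounded initial parameters, satisfying the last condition in (3), for which every agent's policy is periodic in $t$ and $\operatorname{Gap}_o(\pi^t)\ge c$ for all $t$. The action sets do not depend on $\tau$.*

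*(c) Let $\mathcal G$ be infinite and $\tau=0$. There is an MPG on $\mathcal G$, with at most two actions per agent, such that for every $\eta$ some initialization gives $\limsup_{T}\frac1T\sum_{t<T}\operatorname{Gap}_o(\pi^t)\ge c$.*

Capacity and $\Lambda$ can only decrease on passing to a subgraph. On a recurrent graph, part (a) with $\tau=\min\{1,\operatorname{Cap}_\lambda(o)^{1/4}\}$ therefore gives a bound that tends to zero uniformly over all finite connected subnetworks containing $o$. In the game of part (b), the first $T$ gaps of agent $o$ depend only on the ball of radius $2T+2$, so no such uniform bound holds on a transient graph. Part (c) shows that regularization cannot be dropped from the positive result.

The idea is that an increase of the potential can be passed along an edge only by agents that move. Passing it at rate $x$ uses it up at a rate of order $x^2$, as in a resistor. The supply that can reach $o$ is thus an effective conductance. Lemmas 3 and 4 prove that no more can arrive. Lemmas 5 and 6 provide the games in which this much does arrive.

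For a policy direction, let $\|h\|=\max_z\sum_a|h(a\mid z)|$. Define the symmetric weights

$$c_{ij}=\sum_{k:\ \ell_k\ge\operatorname{dist}(i,j)}\gamma^k(k+1)^2.$$

**Lemma 3.** *For all $\pi,\pi'$ and $h$,*

$$\big|\partial_iJ_i(\pi)[h]-\partial_iJ_i(\pi')[h]\big|\le\|h\|\sum_jc_{ij}\|\pi_j-\pi_j'\|.$$

*Moreover, $\sum_jc_{ij}\le\Lambda$, and $\sum_{i,j}c_{ij}(g_i-g_j)^2\le\Lambda\,\mathsf E(g)$ for every $g$.*

*Proof.* Trace the reward of agent $i$ at time $k$ backwards in time. Each step adds $\kappa$ hops for an observation and one hop for a transition. The expected reward is therefore a multilinear form in policy kernels, with at most $k+1$ slots for each $j\in\mathcal N_i^{\ell_k}$ and none for other agents. The form is bounded by the product of the norms of its arguments.

Its derivative in the direction $h$ is a sum of at most $k+1$ terms with $h$ in one slot. Changing the other slots from $\pi$ to $\pi'$ one at a time alters this derivative by at most $(k+1)^2\|h\|\sum_{j\in\mathcal N_i^{\ell_k}}\|\pi_j-\pi_j'\|$. Summing with weights $\gamma^k$ gives the first claim.

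The bound on $\sum_jc_{ij}$ is immediate. For the last claim, join each ordered pair at distance at most $\ell$ by a shortest path. Then $(g_i-g_j)^2$ is at most $\ell$ times the sum of squared increments along the path, and each edge lies on at most $D(\ell)^2$ of these paths. ∎

The next lemma replaces monotonicity of the potential by an inequality centered at one agent. Let $h_i^t=\pi_i^{t+1}-\pi_i^t$ and

$$K_i^t=\sum_zd_i^{\pi^t}(z)\operatorname{KL}\big(\pi_i^t(\cdot\mid z)\,\big\|\,\pi_i^{t+1}(\cdot\mid z)\big).$$

Pinsker's inequality gives $\|h_i^t\|^2\le2MK_i^t$.

**Lemma 4.** *Under (3), every agent $o$ satisfies $\frac1T\sum_{t<T}K_o^t\le64M\Lambda^2\eta^2\operatorname{Cap}_\lambda(o)$.*

*Proof.* Let $g$ be finitely supported with $g_o=1$. By truncation we may assume $0\le g\le1$. Let $\bar\pi$ be the uniform policy. Let $\Phi$ be a potential for the agents in the support of $g$ when all others play $\bar\pi$, normalized by $\Phi(\bar\pi)=0$. For $u\in(0,1)$, let $\pi^{[u]}$ agree with $\pi$ on $\{j:g_j^2>u\}$ and with $\bar\pi$ elsewhere. Define

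$$\Psi(\pi)=\int_0^1\Phi(\pi^{[u]})\,du+\tau\sum_ig_i^2H_i(\pi_i).$$

Changing one policy changes $\Phi$ by at most one, so the integral has absolute value at most $\|g\|_2^2$. The entropy of $\pi_i^0(\cdot\mid z)$ is within $\operatorname{osc}\theta^0_{i,z,\cdot}$ of its maximum. Hence (3) gives

$$\Psi(\pi^T)-\Psi(\pi^0)\le3\|g\|_2^2.\tag{4}$$

Fix $t$, drop it from the notation, and put $x_i=\|h_i\|$. In one step the integral changes by

$$\sum_i\int_0^1\!\!\int_0^{g_i^2}\partial_iJ_i\big((\pi+\alpha h)^{[u]}\big)[h_i]\,du\,d\alpha.$$

We replace the integrand by $\partial_iJ_i(\pi)[h_i]$. The $j$-th component of $(\pi+\alpha h)^{[u]}-\pi$ has norm at most $x_j$ if $g_j^2>u$, and at most $2$ otherwise. Its norm therefore integrates over $u\in(0,g_i^2)$ to at most

$$x_j\min\{g_i^2,g_j^2\}+2(g_i^2-g_j^2)_+\le g_ig_jx_j+4g_i|g_i-g_j|.$$

Put $\nu=1/(8M\Lambda\eta)\ge1$. By Lemma 3, the total error of the replacement is at most

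$$\begin{aligned}\sum_{i,j}c_{ij}\,g_ix_i\big(g_jx_j+4|g_i-g_j|\big)&\le(1+\nu)\Lambda\sum_ig_i^2x_i^2+\frac{4\Lambda}\nu\mathsf E(g)\\&\le\frac1{2\eta}\sum_ig_i^2K_i+32M\Lambda^2\eta\,\mathsf E(g).\end{aligned}\tag{5}$$

For the main term, fix $i$ and $z$. Let $p,p'$ be the old and new action distributions, and let $\tau_z=\tau/d_i^\pi(z)\le1/\eta$. By (2), $\log p'-\log p=\eta(Q-\tau_z\log p)$ up to a constant. Also $H(p')-H(p)=-\langle p'-p,\log p\rangle-\operatorname{KL}(p'\|p)$. Thus

$$\langle p'-p,Q\rangle+\tau_z\big(H(p')-H(p)\big)=\Big(\frac1\eta-\tau_z\Big)\operatorname{KL}(p'\|p)+\frac1\eta\operatorname{KL}(p\|p').$$

Multiply by $d_i^\pi(z)$, sum over $z$, and use (1). Including its entropy, agent $i$ contributes at least $g_i^2K_i/\eta$. With (5), we obtain

$$\Psi(\pi^{t+1})-\Psi(\pi^t)\ge\frac{K_o^t}{2\eta}-32M\Lambda^2\eta\,\mathsf E(g).$$

Summing over $t$ and using (4) gives $\frac1T\sum_tK_o^t\le\eta^2\big(6\lambda\|g\|_2^2+64M\Lambda^2\mathsf E(g)\big)$. Take the infimum over $g$. ∎

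For the lower bounds we use a coverage game in which each site holds a target that the nearby agents try to detect. Let $\varphi_v(a_{\mathcal N_v})$ be functions bounded in absolute value by some $B\ge1$. The associated *detection game* has $\mathcal S_v=\{*,0,1\}$ and starts with every state equal to $*$. From $*$, site $v$ moves to $1$ with probability $\frac12+\frac{(1-\gamma)\varphi_v}{4B}$, and otherwise to $0$. The states $0$ and $1$ are absorbing. The reward is $r_i=|\{v\in\mathcal N_i:s_v=1\}|/(\Delta+1)$.

**Lemma 5.** *A detection game is an MPG with exploration constant $M_0$. Put*

$$\beta=\frac{\gamma}{4B(\Delta+1)},\qquad\varepsilon=\beta\eta,\qquad\sigma=\frac{\eta\tau}{1-\gamma}.$$

*Under (2), the action distributions $p_i^t$ at the initial observation obey*

$$p_i^{t+1}\propto(p_i^t)^{1-\sigma}e^{\varepsilon F_i^t},\qquad F_i^t(a_i)=\mathbb E_{p^t}\Big[\sum_{v\in\mathcal N_i}\varphi_v\,\Big|\,a_i\Big].\tag{6}$$

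*Moreover, $R_i=(1-\gamma)\beta^2\operatorname{Var}_{p_i}F_i$ and $\operatorname{Gap}_i=(1-\gamma)\beta(\max F_i-\mathbb E_{p_i}F_i)$.*

*Proof.* Only the first joint action matters. From any state $s$, the discounted return of agent $i$ is a function of $s$ plus $\beta\sum_{v\in\mathcal N_i:s_v=*}\mathbb E\varphi_v$. The action $a_i$ enters $\varphi_v$ only if $v\in\mathcal N_i$. So the same sum, taken over all sites within one hop of $F$, is a potential for the agents in $F$. This holds for all feedback policies and all initial states, so on a finite graph the game also meets the stronger definition in [1].

The initial observation has weight $1-\gamma$. The other reachable observations are the elements of $\{0,1\}^{\mathcal N_i^\kappa}$. Each has weight at least $\gamma4^{-D(\kappa)}$ and zero advantage. At the initial observation, $Q_i=\beta F_i$ up to a constant, which gives the remaining claims. ∎

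We now choose the functions $\varphi_v$. Add to $\mathcal N$ a ground node of voltage $0$. A *circuit* consists of the following data.

- Each $v\in\mathcal N$ has a voltage $U_v\in[1,2]$.
- There are directed *links*, at most one along each edge and at most one between each vertex and the ground. For a link $e$, put $\delta_e=(U_{\rm tail}-U_{\rm head})/2$ and $\bar U_e=(U_{\rm tail}+U_{\rm head})/2$.
- Each link has a *speed* $\omega_e\in(0,1]$. At every $v\in\mathcal N$, the incoming and outgoing speeds have equal sums.
- Each link has a *profile*, which is a probability density $k_e(\xi)\propto\exp(\rho_e\cos\xi-b_e\xi^2/2)$. Either $b_e=0$ and the domain is the circle $\mathbb R/2\pi\mathbb Z$ or a finite subgroup containing $\omega_e$, or $b_e>0$ and the domain is $\mathbb R$. The latter is allowed only if $\sigma=0$.

With $m_e=\mathbb E_{k_e}\cos\xi$, we require a form of Ohm's law:

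$$\rho_em_e\sin\omega_e=\varepsilon\delta_e,\qquad m_e\ge1/5.\tag{7}$$

On the circle, or on a subgroup of order at least three, (7) can be solved for $\rho_e$ whenever

$$\varepsilon\delta_e/\omega_e\ge1.\tag{8}$$

Indeed, $m(\rho)\le1$ is increasing, and $\rho m(\rho)$ increases continuously from $0$ to $\infty$ on $\rho\ge0$. So the equation has a solution $\rho_e\ge1$. Under the uniform law, $X=\cos\xi$ has mean $0$ and second moment $1/2$. Hence $m(1)=\mathbb E[X(e^X-1)]/\mathbb Ee^X\ge(1-e^{-1})/(2\cosh1)>1/5$.

Each link carries two action coordinates $a_e,a_e'$ in the domain of its profile. Put

$$C_e=\frac{\rho_em_e(\cos\omega_e-1+\sigma)}{\varepsilon}=-\delta_e\tan\frac{\omega_e}2+\frac{\rho_em_e\sigma}{\varepsilon}.$$

For each link $e$ and each vertex $v$, respectively, introduce the terms

$$\frac{\bar U_e\sin(a_e'-a_e)+C_e\cos(a_e'-a_e)}{m_e^2}+\frac{b_e\omega_e}{\varepsilon}(a_e+a_e'),\tag{9}$$

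$$\frac{U_v}{\prod_{e\ni v}m_e}\,\sin\Big(\sum_{e\text{ out of }v}a_e-\sum_{e\text{ into }v}a_e'\Big).\tag{10}$$

The coordinates are distributed among the agents as follows. For a link $u\to v$ along an edge, $v$ owns $a_e$ and $u$ owns $a_e'$. For a ground link at $v$, agent $v$ owns the coordinate that appears in (10), and a neighbor of $v$ owns the other. An action of an agent is a choice of all its coordinates, of which there are at most $2\Delta+1$.

Assign each term (9) to one endpoint of its link in $\mathcal N$, and let $\varphi_v$ be (10) plus the terms assigned to $v$. Then $\varphi_v$ depends only on $a_{\mathcal N_v}$, and no term contains two coordinates of one agent. Consequently $F_i$ is, up to a constant, a sum of functions of single coordinates, which we call *forces*. The update (6) preserves product distributions and acts on each coordinate separately.

In both applications below, $|C_e|\le1$ and $b_e\omega_e/\varepsilon\le8$, and real coordinates are eventually restricted to $[-2,2]$. Thus $B$ can be fixed in advance as a function of $\Delta$.

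**Lemma 6.** *For any circuit, (6) has a solution in which, at time $t$, all coordinates are independent and both coordinates of link $e$ have density $k_e(\cdot-\omega_et)$.*

*Proof.* Assume this at time $t$, and write each coordinate as $\omega_et+\xi$. The shifts $\omega_et$ cancel in (10), since speeds are conserved at $v$. Profiles are even, so $\mathbb Ee^{\pm\mathrm i\xi}=m_e$.

The trigonometric part of (9) exerts the force $(-\bar U_e\sin\xi+C_e\cos\xi)/m_e$ on $a_e$, and $(\bar U_e\sin\xi+C_e\cos\xi)/m_e$ on $a_e'$. The terms (10) exert $U_{\rm tail}\sin\xi/m_e$ on $a_e$ and $-U_{\rm head}\sin\xi/m_e$ on $a_e'$. This is also correct at a grounded end, where the voltage is zero. Up to constants, both coordinates therefore feel the force

$$f_e(\xi)=\frac{\delta_e\sin\xi+C_e\cos\xi}{m_e}+\frac{b_e\omega_e}{\varepsilon}\,\xi.\tag{11}$$

By (7), the definition of $C_e$, and $\sigma b_e=0$,

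$$(1-\sigma)\log k_e(\xi)+\varepsilon f_e(\xi)=\rho_e\cos(\xi-\omega_e)-\tfrac12b_e(\xi-\omega_e)^2+\text{const}.$$

This is the claim at time $t+1$. ∎

We can now prove the main results.

**Proof of Theorem 1(a).** For $\tau=0$ we have $\operatorname{KL}(p\|p')=\log\mathbb E_pe^{\eta A}$, where $\mathbb E_pA=0$ and $|\eta A|\le1$. Use $e^x\ge1+x+x^2/3$ on $[-1,1]$ and $\log(1+y)\ge3y/4$ on $[0,1/3]$. These give $K_o^t\ge\eta^2R_o(\pi^t)/4$, and Lemma 4 completes the proof. ∎

**Proof of Theorem 1(b).** Take $g$ and $I\le\Delta$ from (F2). For any neighbor $u$ of $o$, we have $I\ge(1-g_u)^2+\lambda g_u^2\ge\lambda/2$. Hence $I\ge\operatorname{Cap}_\lambda(o)/3$.

*Step 1: the circuit.* Let $q\le1/(2\Delta)$ be a positive constant to be chosen later. Put $U_v=2-g_v$, and use three kinds of links:

- a link $u\to v$ of speed $\varepsilon q(g_v-g_u)$ on each edge with $g_u<g_v$;
- a *load* from $o$ to the ground, of speed $\varepsilon qI$;
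- a *battery* from the ground to each $v\ne o$, of speed $\varepsilon q\lambda g_v$.

By (F2), speeds are conserved. Edge links have $\varepsilon\delta_e/\omega_e=1/(2q)$, and the load has $\varepsilon\delta_e/\omega_e=1/(2qI)$. Both satisfy (8), and we give them profiles on the circle.

A battery has $\delta_e\in[-1,0)$. Put $y=\varepsilon/\sin\omega_e\ge\eta T/q\ge2$ and $b_e=4y$. For $\rho\in[-2y,0]$, the profile is proportional to $e^{-y\xi^2}$ times an even function that is nonincreasing in $|\xi|$. So $|\xi|$ is stochastically smaller than under the centered Gaussian of variance $1/(2y)$. This gives

$$m(\rho)\ge1-\frac1{4y}\ge\frac12,\qquad\Pr(|\xi|>1)\le2e^{-\eta T/q}.$$

The function $\rho m(\rho)$ vanishes at $0$ and is at most $-y$ at $-2y$. It therefore takes the value $y\delta_e$, which is (7). Also $b_e\omega_e/\varepsilon=4\omega_e/\sin\omega_e\le8$ and $\omega_eT\le1$. Thus, in the solution of Lemma 6, a battery coordinate has mass at most $2e^{-\eta T/q}$ outside $[-2,2]$ at each time $t\le T$. All links have $|C_e|\le\tan(1/2)<1$. We call this solution and its forces *ideal*.

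Agent $o$ owns the coordinate $a_e$ of the load, for which $\delta_e=1/2$. Under its profile, $\sin\xi$ and $\cos\xi$ are uncorrelated, and integration by parts gives $\mathbb E\sin^2\xi=m_e/\rho_e$. By (11) and (7),

$$\operatorname{Var}f_e\ge\frac{\delta_e^2}{\rho_em_e}=\frac{\sin\omega_e}{2\varepsilon}\ge\frac{qI}4.\tag{12}$$

*Step 2: finite action sets and a uniform start.* Replace the domain of each coordinate by a finite list of points, counting repeated points as distinct actions. Choose the list so that its empirical measure approximates $k_e$ weakly. For a battery, use points of $[-2,2]$ and approximate $k_e$ conditioned on that interval.

Let $\tilde p^t$ be the empirical measure reweighted by $k_e(a-\omega_et)/k_e(a)$. This is what (6) would produce from the uniform distribution if the forces were ideal. The weights are positive and continuous on a compact set. As the approximation improves, $\tilde p^t$ thus converges to the ideal law at time $t$, conditioned on $[-2,2]$ for a battery. We can therefore choose the lists so that, for every coordinate and every $t\le T$,

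$$\big|\mathbb E_{\tilde p^t}e^{\mathrm ia}-m_ee^{\mathrm i\omega_et}\big|\le\zeta:=5e^{-\eta T/q}.$$

By (12), we can also ensure that the ideal force on the load has variance at least $qI/8$ under $\tilde p^t$.

*Step 3: growth of the error.* Run (6) in this finite-action game from uniform distributions. Let $\chi_t$ be the supremum, over coordinates and actions, of $\varepsilon\big|\sum_{t'<t}(\text{actual force}-\text{ideal force})\big|$. The actual law $p^t$ of a coordinate is $\tilde p^t$ tilted by a function bounded by $\chi_t$. Differentiating along the tilt gives a covariance, so $|\mathbb E_{p^t}\psi-\mathbb E_{\tilde p^t}\psi|\le\chi_t$ whenever $|\psi|\le1$.

A force depends on the other coordinates only through at most $\Delta+1$ means $\mathbb Ee^{\mathrm ia}$. It does so multilinearly, with coefficients bounded in terms of $\Delta$. The actual and ideal forces therefore differ by at most $L(\chi_t+\zeta)$, where $L$ depends only on $\Delta$ and not on $q$. Since $\chi_0=0$ and $\varepsilon\le\eta$,

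$$\chi_t+\zeta\le(1+\varepsilon L)^t\zeta\le5e^{-(1/q-L)\eta T}\qquad(t\le T).$$

The forces are bounded in terms of $\Delta$. Hence the actual force on the load has variance at least $qI/8-L'(\chi_t+\zeta)$ under $p^t$, where $L'$ also depends only on $\Delta$.

Choose $q$ so small that $5L'e^{-(1/q-L)x}\le q/(32x)$ for all $x\ge1$. The loss is then at most $q\lambda/32\le qI/16$. Variances add over the independent coordinates of agent $o$, so Lemma 5 gives

$$R_o(\pi^t)\ge(1-\gamma)\beta^2\,\frac{q}{48}\operatorname{Cap}_\lambda(o)\qquad(t\le T).\qquad∎$$

**Proof of Theorem 2(a).** We follow the tracking argument of [5], with Lemma 4 in place of the global potential bound. Put

$$u^t(z,a)=d_o^{\pi^t}(z)Q_o^{\pi^t}(z,a)-\tau\log\pi_o^t(a\mid z),\qquad O^t=\sum_{z\in Z_o}\operatorname{osc}u^t(z,\cdot).$$

Since $\max\log p-\mathbb E_p\log p\le\log|\mathcal A_o|$, we have $\operatorname{Gap}_o(\pi^t)\le O^t+\tau M\log|\mathcal A_o|$. By (3), $O^0\le2\Lambda$.

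By (2), and up to a function of $z$, $u^{t+1}$ equals $\big(1-\eta\tau/d_o^{\pi^t}(z)\big)u^t$ plus the increment of $d_oQ_o$. By (1), the sum over $z$ of the oscillations of this increment is the increment of $\partial_oJ_o[h]$ for some $h$ with $\|h\|\le2$. Lemma 3 therefore gives

$$O^{t+1}\le(1-\eta\tau)O^t+2\sum_jc_{oj}\|h_j^t\|.$$

Lemma 4, Pinsker's inequality and Cauchy–Schwarz give $\frac1T\sum_t\|h_j^t\|\le12M\Lambda\eta\sqrt{\operatorname{Cap}_\lambda(j)}$. Summing the recursion yields

$$\frac1T\sum_{t<T}O^t\le\frac{2\Lambda\lambda}\tau+\frac{24M\Lambda}\tau\sum_jc_{oj}\sqrt{\operatorname{Cap}_\lambda(j)}.\tag{13}$$

Let $\operatorname{dist}(o,j)\le\ell$ with $\ell\ge1$. Every $g$ satisfies $|g_o|\le|g_j|+\sqrt{\ell\,\mathsf E(g)}$, so $\operatorname{Cap}_\lambda(o)^{-1/2}\le\operatorname{Cap}_\lambda(j)^{-1/2}+\sqrt\ell$. Since $\operatorname{Cap}_\lambda(j)\le D(1)$, it follows that

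$$\sqrt{\operatorname{Cap}_\lambda(j)}\le2\ell D(\ell)\sqrt{\operatorname{Cap}_\lambda(o)}.$$

The sum over $j$ in (13) is thus at most $2\Lambda\sqrt{\operatorname{Cap}_\lambda(o)}$. Finally, $\lambda\le\sqrt\lambda\le\sqrt{\operatorname{Cap}_\lambda(o)}$, which gives the stated bound. ∎

**Proof of Theorem 2(b).** On a transient graph the current can come from infinity, so no batteries are needed. We make all speeds rational multiples of $2\pi$, so that Lemma 6 applies exactly on finite action sets.

Take $g$ and $I>0$ from (F2) with $\lambda=0$. Let $j_e$ be the probability that the path in (F3) uses edge $e$. Enumerate the edges, and let $\mathcal P_n$ be the finite partition of paths according to which of the first $n$ edges they use.

Replace each positive conditional probability of a cell of $\mathcal P_n$, given its parent in $\mathcal P_{n-1}$, by a rational number within a factor $\exp(2^{-n-1})$, keeping the sums equal to one. The resulting densities converge uniformly to a density with values in $[1/2,2]$. Under the new law, edge $e$ is used with a rational probability $j_e'\in[j_e/2,2j_e]$. The new law is carried by the same paths, so $j'$ is a unit flow from $o$ to infinity.

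Choose $\Omega\in2\pi\mathbb Q$ between $\varepsilon I/(8\Delta)$ and $\varepsilon I/(4\Delta)$, so that $\Omega\le1/4$. Put $U_v=2-g_v$. On each edge with $j_e>0$, place a link of speed $\Omega j_e'$ directed towards larger $g$. Add a load of speed $\Omega$ from $o$ to the ground. Speeds are conserved.

An edge link has $\delta_e=Ij_e/2$, so $\varepsilon\delta_e/\omega_e\in[\Delta,8\Delta]$. For the load this ratio lies in $[2\Delta/I,4\Delta/I]$. Hence (8) holds. Give each link a profile on the finite cyclic group generated by its speed. By (7), the $\rho_e$ are bounded in terms of $\Delta$ and $I$.

Since $\sigma/\varepsilon=\tau/((1-\gamma)\beta)$, there is $\tau_0>0$, independent of $\eta$, such that $\tau\le\tau_0$ implies $|C_e|\le1$ for all links. Initialize with the logits $\sum\rho_e\cos(\cdot)$ at the initial observation, where the sum is over the agent's coordinates, and with zero logits elsewhere. These are uniformly bounded, so the last condition of (3) holds after decreasing $\tau_0$.

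By Lemma 6, every coordinate rotates periodically. Each agent has finitely many coordinates, so its policy is periodic.

The force (11) on the load has mean $C_e$ and amplitude at least $\sqrt{1/4+C_e^2}$. Its group has mesh at most $1/4$. Therefore

$$\max f_e-\mathbb Ef_e\ge\cos(1/8)\sqrt{1/4+C_e^2}-C_e\ge1/10.$$

The other coordinates of $o$ contribute nonnegative amounts, and Lemma 5 gives $\operatorname{Gap}_o(\pi^t)\ge(1-\gamma)\beta/10$. ∎

**Proof of Theorem 2(c).** We send fronts of alternating sign towards $o$, in the spirit of the coarsening solutions of [14]. Take a ray $0,1,2,\dots$ starting at $o$. Agents on the ray have actions $\pm1$, and all others have one action. Use the detection game with $\varphi_i=w_ia_ia_{i+1}$ on the ray and $\varphi_v=0$ elsewhere, where $w_i=2-2^{-i}$ and $w_{-1}=0$. Writing $p_i(a)\propto e^{y_ia}$, update (6) becomes

$$y_i^{t+1}=y_i^t+\varepsilon\big(w_{i-1}\tanh y_{i-1}^t+w_i\tanh y_{i+1}^t\big).$$

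Each step has size at most $4$. Define $Y_i$ by $\tanh Y_i=1-2^{-i-1}$, and put $v_i=\varepsilon2^{-i-1}$ and $W_i=\lceil2Y_i/v_i\rceil$. Whatever agent $i-1$ does,

$$\pm y_{i+1}^t\ge Y_{i+1}\quad\Longrightarrow\quad\pm(y_i^{t+1}-y_i^t)\ge v_i.\tag{14}$$

Start from $y_n^0=(-1)^nX_n$, where the $X_n$ are chosen inductively and increase rapidly. Then $(-1)^ny_n^t\ge Y_n$ up to time $T_n=\lfloor(X_n-Y_n)/4\rfloor$.

Fix an even $n\ge2$. Apply (14) successively to $i=n-1,\dots,0$. This gives a time $S_n$, independent of $X_n,X_{n+1},\dots$, such that if $T_n\ge S_n$, then $y_i\ge Y_i+4W_{i+1}$ at time $S_n$ for all $i<n$. Choose $X_n$ so that $T_n\ge2S_n+n$.

We claim that, if $X_{n+1}$ is large enough, there are times $T_n<t_n<\dots<t_1$, bounded in terms of $X_0,\dots,X_n$ and $\varepsilon$, such that

$$y_i\ge Y_i\ \text{ on }[S_n,t_i),\qquad y_i\le-Y_i\ \text{ on }[t_i+W_i,T_{n+1}].$$

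For $i=n$, this holds because $y_n$ decreases at rate at least $v_n$ until time $T_{n+1}$. Suppose it holds for $i+1$. By (14), $y_i$ increases on $[S_n,t_{i+1}]$. It remains at least $Y_i$ for the next $W_{i+1}$ steps, and afterwards decreases at rate at least $v_i$. Let $t_i$ be the first time after $S_n$ at which $y_i<Y_i$. This proves the claim. Take $X_{n+1}$ so large that $T_{n+1}\ge2t_1+W_1$.

At time $t_1\ge2S_n$, (14) gives $y_0\ge4W_1+\varepsilon t_1/4$. Since $y_0$ falls by at most $\varepsilon$ per step, we have $y_0\ge0$ and $\tanh y_1\le-3/4$ throughout $[t_1+W_1,\ 5t_1/4+W_1]$. On this interval $\operatorname{Gap}_o\ge\frac34(1-\gamma)\beta$. As $n\to\infty$, the interval covers a fraction of the elapsed time that tends to $1/5$. ∎

## 4 Illustrative Examples

Fix $M\ge M_0$ and $\eta\le1/(8M\Lambda)$, and write $x=\eta T$. By Theorem 1, the worst-case average residual of an agent is of order $\operatorname{Cap}_{1/x}(o)$. On a vertex-transitive graph with $n$ vertices and Laplacian eigenvalues $\mu_1,\dots,\mu_n$, (F1) gives

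$$\frac1{\operatorname{Cap}_{1/x}(o)}=\frac1n\sum_{k=1}^n\frac1{\mu_k+1/x}.$$

For the $d$-dimensional torus of side $\ell$, the eigenvalues are comparable to $|k|^2/\ell^2$, with $k\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d$. Comparing the sum with an integral gives the following orders, with constants independent of $n$.

| Coupling graph | Worst-case average residual | Value of $\eta T$ needed for residual $\epsilon^2$ (small $\epsilon$) |
|---|---|---|
| Ring | $\min\{n/x,\ x^{-1/2}\}$ | $\min\{n\epsilon^{-2},\ \epsilon^{-4}\}$ |
| Two-dimensional torus | $\min\{n/x,\ 1/\log(1+x)\}$ | $\min\{n\epsilon^{-2},\ e^{\Theta(\epsilon^{-2})}\}$ |
| Torus of dimension $d\ge3$ | $\min\{n/x,\ 1\}$ | $n\epsilon^{-2}$ |

### 4.1 Sensors on a Ring

The sensor coverage example of [1] uses a ring. For any MPG on this graph, $O(\epsilon^{-4})$ steps bring the average residual of every agent below $\epsilon^2$, however many agents there are. The exponent cannot be improved. For $n\ge\sqrt x$, Theorem 2(a) with $\tau=x^{-1/8}$ bounds the average first-order Nash gap by $O\big(x^{-1/8}(1+\log|\mathcal A_o|)\big)$.

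### 4.2 Sensors in a Three-Dimensional Array

Taking $g\equiv1$ gives $\operatorname{Cap}_{1/x}(o)\le n/x$, which is the bound that global monotonicity of the potential provides. In three dimensions this bound is attained by a single agent. Since $\operatorname{Var}A\le(\max A)(-\min A)$, we have $\operatorname{Gap}_o\ge(1-\gamma)R_o$. Theorem 1(b) thus gives a coverage game in which, from uniform policies, one sensor has a Nash gap bounded below by a constant for $\Omega(n/\eta)$ consecutive steps. The iterates in this game do not depend on $\kappa$, so enlarging the observation radius does not help.

## 5 Conclusion & Future Work

The worst-case rate at which an agent settles under independent natural policy gradient is set by its capacity in the coupling graph. Under the growth condition, a vanishing guarantee that is independent of network size exists exactly when the graph is recurrent.

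Several questions remain open. The games in Theorems 1(b) and 2(b) depend on the step size, and their action sets are finite but not uniformly bounded. We do not know whether boundedly many actions suffice, or whether the periodic orbits can be made attracting. The rate for the residual is sharp, but we do not claim this for the Nash gap bound in Theorem 2(a). Finally, we have assumed exact local advantages, and it would be useful to extend Lemma 4 to sampled ones.
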